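# A Short Proof That Substitutable Context-Free Languages over Infinite Alphabets Are Identifiable from Positive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of a theorem of Numaya, Hendrian, Yoshinaka and Shinohara (2023): substitutable context-free languages (CFLs) over infinite alphabets are identifiable in the limit from positive data, provided that their classes of interchangeable letters are described by learnable predicates. The original proof builds a grammar from the examples and shows that it comes to simulate a target grammar. We show instead that the correctness of an *arbitrary* grammar can be decided in the limit, so the learner need only output the first grammar that passes a test. The proof uses no hypothesis construction, simulation or normal form, and the final grammar is independent of the presentation. A separate section shows how to retain polynomial update time.

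**Keywords:** Identification in the limit; Substitutability; Infinite alphabets; Identification by enumeration

## 1. Introduction

A language is *substitutable* if any two nonempty strings that share one context share all their contexts. Clark and Eyraud (2007) proved that substitutable CFLs over a finite alphabet can be learned from positive data. Their method of reconstructing a grammar from pieces of the examples has been carried over to many larger classes (e.g., Yoshinaka, 2008; Kuriyama, 2026). Following the work of Argyros and D'Antoni (2018) on symbolic automata, Numaya et al. (2023) extended it to grammars whose rules contain *predicates*, each denoting a possibly infinite set of letters. Their proof, the only one we know of, runs predicate learners inside Clark and Eyraud's construction. It establishes the soundness of the hypothesis, normalizes both the rules and the predicates of a target grammar, and simulates that grammar in the hypothesis. A case analysis then reconciles the rebuilding of the hypothesis with the convergence of the predicate learners.

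This paper proves the same theorem by testing grammars. Let $L$ be substitutable and let $G$ be any grammar, whose language need not be substitutable. One induction reduces the inclusion $\mathrm{L}(G)\subseteq L$ to finitely many questions of two kinds: whether a given string is in $L$, and whether all letters of a given predicate fit a given context. In the limit, the examples answer the first kind and the predicate learner answers the second. The examples also settle the reverse inclusion. Hence $\mathrm{L}(G)=L$ is decidable in the limit, and Gold's (1967) identification by enumeration applies. Nothing has to be normalized or simulated, because a target grammar passes the test as it stands.

The ingredients have precedents. Guarding an enumeration with finite sets of positive examples is due to Angluin (1980). Our finite set is essentially Clark and Eyraud's characteristic set, computed for each candidate rather than for the target. The induction on representative strings appears in Kanazawa and Kappé (2018, proof of Lemma 14), who study decision problems over finite alphabets in the line of Sénizergues (1985). The way we feed the predicate learners follows Numaya et al., except that we index them by contexts. Our contribution is to combine these into a correctness test for arbitrary grammars with predicates. None of the results just mentioned is assumed below.

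## 2. Preliminaries

### 2.1. Identification in the limit from positive data

A *presentation* of a nonempty set $C$ is an infinite sequence whose set of entries is $C$. A *learner* is an algorithm that reads such a sequence and outputs a finite description after each entry. It *identifies* a class *in the limit from positive data* if, on every presentation of every member $C$ of the class, its outputs are eventually one fixed description of $C$ (Gold, 1967).

### 2.2. Languages and grammars

The alphabet $\Sigma$ is finite or countably infinite. As usual, its letters are effectively numbered, and $\Sigma_t$ is the finite set of letters with number at most $t$. A *context* is a pair $c=\langle u,v\rangle$ of strings over $\Sigma$, and $c\odot x$ stands for $uxv$. The set of letters that fit $c$ in a language $L$ is
$$L/c=\{\,a\in\Sigma\mid c\odot a\in L\,\}.$$
For $x,y\in\Sigma^+$, the notation $x\sim_L y$ means that $c\odot x$ and $c\odot y$ are both in $L$ for some $c$. The notation $x\equiv_L y$ means that $c\odot x\in L\iff c\odot y\in L$ for every $c$.

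**Definition 1 (Clark and Eyraud, 2007)** *We call $L\subseteq\Sigma^+$* substitutable *when $x\equiv_L y$ holds for all $x,y\in\Sigma^+$ with $x\sim_L y$.*

Fix a recursive set $\Psi$ of *predicates*. Each $\varphi\in\Psi$ denotes a nonempty set $[\![\varphi]\!]\subseteq\Sigma$, and the relation $a\in[\![\varphi]\!]$ is decidable. A *$\Psi$-CFG* $G=\langle\Psi,V,P,S\rangle$ has a finite set $V$ of nonterminals, a start symbol $S\in V$, and a finite set $P$ of rules $A\to\alpha$ with $A\in V$ and $\alpha\in(V\cup\Psi)^+$. The *symbols* of $G$ are its nonterminals and the finitely many predicates in its rules. A derivation step $\Rightarrow$ either applies a rule or replaces one occurrence of a predicate $\varphi$ by a letter of $[\![\varphi]\!]$. The language $\mathrm{L}(G)=\{\,w\in\Sigma^+\mid S\Rightarrow^*w\,\}$ is called a *$\Psi$-CFL*. To decide whether $w\in\mathrm{L}(G)$, restrict the predicates to the letters of $w$ and parse as usual.

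We call $G$ *reduced* if every symbol occurs in the derivation of some string of $\mathrm{L}(G)$. Treating predicates as terminals, the standard procedure decides this property and turns any grammar for a nonempty language into a reduced one. We can therefore fix an effective list $G_1,G_2,\dots$ of all reduced $\Psi$-CFGs, up to the names of nonterminals.

### 2.3. Our learning target

Throughout, $\Lambda$ is a learner that identifies $\{\,[\![\varphi]\!]\mid\varphi\in\Psi\,\}$ in the limit from positive data, using predicates as descriptions. We assume nothing else about $\Lambda$, and no closure property of $\Psi$.

**Definition 2 (Numaya et al., 2023)** *A nonempty substitutable $\Psi$-CFL $L$ belongs to $\Psi\text{-}\mathcal{SCFL}$ if, for each letter $a$ occurring in a string of $L$, the set $\{\,b\in\Sigma\mid b\equiv_L a\,\}$ is denoted by a predicate in $\Psi$.*

## 3. Learner

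Let $w_1,w_2,\dots$ be a presentation of a target $L\in\Psi\text{-}\mathcal{SCFL}$, and put $W_t=\{w_1,\dots,w_t\}$. The learner estimates each set $L/c$ with a separate copy $\Lambda_c$ of $\Lambda$, which in round $t$ receives all letters of $W_t/c$. Only finitely many copies receive anything in a given round. Let $\varphi_{c,t}$ be the latest output of $\Lambda_c$ after this feeding, and put $H_{c,t}=[\![\varphi_{c,t}]\!]$. If $\Lambda_c$ has had no input yet, put $H_{c,t}=\varnothing$.

Now let $G=\langle\Psi,V,P,S\rangle$ be any reduced $\Psi$-CFG. By searching through derivations, we fix once and for all, for each symbol $X$ of $G$, a context $c_X$ and a string $h(X)\in\Sigma^+$ such that
$$S\Rightarrow^* c_X\odot X\qquad\text{and}\qquad X\Rightarrow^* h(X),$$
taking $c_S=\langle\varepsilon,\varepsilon\rangle$. Extend $h$ to a homomorphism that fixes all letters, and define the finite set
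$$F_G=\{\,c_A\odot h(A)\mid A\in V\,\}\cup\{\,c_A\odot h(\alpha)\mid A\to\alpha\in P\,\}.$$
We say that $G$ *passes in round $t$* if the following decidable conditions hold:

- $(\mathrm a_t)$ $W_t\subseteq \mathrm{L}(G)$;
- $(\mathrm b_t)$ $F_G\subseteq W_t$;
- $(\mathrm c_t)$ $[\![\varphi]\!]\cap\Sigma_t\subseteq H_{c_\varphi,t}$ for every predicate $\varphi$ of $G$.

**Example 1** *Let $\Sigma=\mathbb N$, let $\rho_i$ denote the numbers congruent to $i$ modulo $3$, and let $G$ have the rules $S\to\rho_1S\rho_2\mid\rho_0$. With $h(S)=0$ and $h(\rho_i)=i$, the set $F_G$ consists of the two strings $0$ and $1\,0\,2$. Condition $(\mathrm c_t)$ compares $\rho_0,\rho_1,\rho_2$ with the estimates for three contexts, for which we may take $\langle\varepsilon,\varepsilon\rangle$, $\langle\varepsilon,0\,2\rangle$ and $\langle 1\,0,\varepsilon\rangle$, respectively.*

---

**Algorithm 1:** Learning $\Psi\text{-}\mathcal{SCFL}$ by testing

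In each round $t=1,2,\dots$:

1. Read $w_t$. For each context $c$ with $W_t/c\ne\varnothing$, feed the letters of $W_t/c$ to $\Lambda_c$.
2. Output the first of $G_1,\dots,G_t$ that passes in round $t$, or $G_1$ if none does.

---

**Lemma 3** *For each context $c$, we have $H_{c,t}=L/c$ for all large $t$. If $L/c\neq\varnothing$, then $\varphi_{c,t}$ is eventually constant.*

**Proof** If $L/c$ is empty, $\Lambda_c$ never receives input. Otherwise take $a\in L/c$. By substitutability, $L/c=\{\,b\in\Sigma\mid b\equiv_L a\,\}$, so some predicate denotes $L/c$. The copy $\Lambda_c$ receives only letters of $L/c$, and receives each of them in all sufficiently late rounds. It thus reads a presentation of $L/c$ and converges to a predicate for it. ■

**Lemma 4** *Let $G$ be any $\Psi$-CFG, and let $h$ be any homomorphism that fixes letters and maps the symbols of $G$ into $\Sigma^+$. Suppose that $h(S)\in L$, and that $h(X)\sim_L h(\alpha)$ whenever $X$ is a symbol of $G$ and $X\Rightarrow\alpha$. Then $\mathrm{L}(G)\subseteq L$.*

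**Proof** Consider a step $\beta X\gamma\Rightarrow\beta\alpha\gamma$. Substitutability gives $h(X)\equiv_L h(\alpha)$, so $h(\beta X\gamma)\in L$ implies $h(\beta\alpha\gamma)\in L$. Since $h(S)\in L$, induction along a derivation $S\Rightarrow^*w\in\Sigma^+$ gives $w=h(w)\in L$. ■

**Theorem 5 (Numaya et al., 2023, Theorem 12)** *$\Psi\text{-}\mathcal{SCFL}$ can be identified in the limit from positive data using $\Psi$-CFGs.*

**Proof** Fix a reduced grammar $G$. The sets $W_t$ increase to $L$, the sets $\Sigma_t$ increase to $\Sigma$, the set $F_G$ is finite, and Lemma 3 applies to the finitely many contexts $c_\varphi$. Hence, for all large $t$, conditions $(\mathrm a_t)$, $(\mathrm b_t)$, $(\mathrm c_t)$ have the same truth values as, respectively,

- (a) $L\subseteq\mathrm{L}(G)$;
- (b) $F_G\subseteq L$;
- (c) $c_\varphi\odot a\in L$ for every predicate $\varphi$ of $G$ and every $a\in[\![\varphi]\!]$.

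All strings named in (b) and (c) are generated by $G$, so $\mathrm{L}(G)\subseteq L$ implies (b) and (c). Conversely, (b) gives $h(S)\in L$ and $h(A)\sim_L h(\alpha)$ for each rule $A\to\alpha$. Since $h(\varphi)\in[\![\varphi]\!]$, condition (c) gives $h(\varphi)\sim_L a$ for each $a\in[\![\varphi]\!]$. So (b) and (c) imply $\mathrm{L}(G)\subseteq L$ by Lemma 4.

Thus $G$ passes in all late rounds if $\mathrm{L}(G)=L$, and fails in all late rounds otherwise. Let $k$ be the least index with $\mathrm{L}(G_k)=L$. From some round on, $G_1,\dots,G_{k-1}$ all fail and $G_k$ passes. Algorithm 1 therefore converges to $G_k$. ■

## 4. Learning efficiency

The proof of Theorem 5 is complete, and the theorem makes no claim about running time. Numaya et al. do observe, however, that their learner updates its hypothesis in polynomial time when the predicates can be handled efficiently, whereas Algorithm 1 relies on exhaustive search. This section shows that the same two lemmas yield a learner without that search. It does not use the numbering of letters or the list of grammars either.

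We draw the candidates from the data and use contexts as nonterminals, as in the *dual* approach to distributional learning (Shirakawa and Yokomori, 1993; Clark, 2010; Yoshinaka, 2011). For $n\le t$, the nonterminals of the grammar $D_{n,t}$ are the contexts $c$ such that $c\odot x\in W_n$ for some $x\in\Sigma^+$. Its start symbol is $\langle\varepsilon,\varepsilon\rangle$, and its rules are
$$
\begin{aligned}
c&\to d\,e &&\text{if } d\odot x,\ e\odot y,\ c\odot xy\in W_n\text{ for some }x,y\in\Sigma^+,\\
c&\to\varphi_{c,t} &&\text{if } W_n/c\ne\varnothing .
\end{aligned}
$$
Replace Step 2 of Algorithm 1 as follows. Find the least $n\le t$ with $W_t\subseteq\mathrm{L}(D_{n,t})$ and output the reduced form of $D_{n,t}$. If there is no such $n$, output a fixed default grammar.

**Proposition 6** *The modified learner identifies $\Psi\text{-}\mathcal{SCFL}$ in the limit from positive data. If $\Lambda$ has polynomial update time and $a\in[\![\varphi]\!]$ is decidable in polynomial time, then round $t$ takes time polynomial in the total size of $w_1,\dots,w_t$.*

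**Proof** By Lemma 3, for each $n$ the grammars $D_{n,t}$ are eventually equal to one grammar $D_n$, in which every rule $c\to\varphi$ has $[\![\varphi]\!]=L/c$.

To apply Lemma 4 to $D_n$, choose $h(c)\in\Sigma^+$ with $c\odot h(c)\in L$ for each nonterminal, and $h(\varphi)\in[\![\varphi]\!]$ for each predicate. The start symbol is then mapped into $L$. If $x,y$ witness a rule $c\to d\,e$, then $h(d)\equiv_L x$ and $h(e)\equiv_L y$. Hence $c\odot h(d)h(e)\in L$, and so $h(c)\sim_L h(d\,e)$. For a rule $c\to\varphi$, the string $h(c)$ and all letters of $[\![\varphi]\!]$ share the context $c$. This covers both $c\Rightarrow\varphi$ and $\varphi\Rightarrow a$. Therefore $\mathrm{L}(D_n)\subseteq L$ for every $n$.

Next take a reduced grammar $G$ for $L$ in Chomsky normal form, with predicates as terminals, and take $m$ with $F_G\subseteq W_m$. For each rule $A\to BC$ of $G$, the grammar $D_m$ has the rule $c_A\to c_B\,c_C$. For each rule $A\to\varphi$, it has a rule $c_A\to\psi$ with $[\![\psi]\!]=L/c_A\supseteq[\![\varphi]\!]$. Derivations of $G$ thus carry over to $D_m$, and $\mathrm{L}(D_m)=L$.

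Let $k\le m$ be least with $\mathrm{L}(D_k)=L$. Each $D_n$ with $n<k$ misses a string of $L$. Once $t\ge k$, these strings have appeared, and $D_{n,t}=D_n$ holds for good for all $n\le k$, the learner always selects $D_k$.

Finally, let $N$ be the total size of $w_1,\dots,w_t$. At most $N$ copies of $\Lambda$ are active, and each has read at most $N^2$ letters. There are $t\le N$ candidates, each with $O(N^2)$ nonterminals. Under the stated assumptions, constructing them, parsing $W_t$ and reducing the selected grammar take polynomial time. ■

The proof also bounds the data needed. Suppose that each nonempty set $L/c$ has a subset of at most $\kappa$ letters after whose arrival $\Lambda$ has converged. Once $F_G\subseteq W_m$, some set of at most $m+\kappa\sum_{i\le m}|w_i|$ further examples forces convergence: one for each $n<k$, and $\kappa$ for each copy of $\Lambda$ active in round $m$. This set depends on the first $m$ examples, so, like Numaya et al., we do not claim a characteristic set in the sense of de la Higuera (1997).

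## 5. Discussions

The proof in Section 3 gives slightly more than Theorem 5 states. Algorithm 1 converges to the first grammar for $L$ in the list, whatever the presentation and whatever $\Lambda$. If grammars are listed by the length of their binary encodings, the limit is a shortest reduced $\Psi$-CFG for $L$. Moreover, the proof uses only the first assertion of Lemma 3. It is therefore enough that the outputs of $\Lambda$ eventually denote the right set, even if they keep changing syntactically.

The enumeration works because Lemma 4 asks for substitutability of the target alone, so the learner never has to recognize which candidates generate substitutable languages. Numaya et al. ask about richer grammars over infinite alphabets, such as those that generate palindromes. Our test checks the letters of each predicate in a single context, which does not suffice when a rule ties two letters together. Finding a test for such rules would be one way to approach their question.

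## References

Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45(2):117–135, 1980.

George Argyros and Loris D'Antoni. The learnability of symbolic automata. In *30th International Conference on Computer Aided Verification*, pages 427–445, 2018.

Alexander Clark. Learning context free grammars with the syntactic concept lattice. In *Grammatical Inference: Theoretical Results and Applications*, pages 38–51, 2010.

Alexander Clark and Rémi Eyraud. Polynomial identification in the limit of substitutable context-free languages. *Journal of Machine Learning Research*, 8:1725–1745, 2007.

Colin de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.

E Mark Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

Makoto Kanazawa and Tobias Kappé. Decision problems for Clark-congruential languages. In *14th International Conference on Grammatical Inference*, 2018. arXiv:1805.04402.

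Takayuki Kuriyama. The value of finite observation in positive-data learning of multiple context-free languages. arXiv:2605.11644, 2026.

Yutaro Numaya, Diptarama Hendrian, Ryo Yoshinaka, and Ayumi Shinohara. Identification of substitutable context-free languages over infinite alphabets from positive data. In *16th International Conference on Grammatical Inference*, PMLR 217, pages 23–34, 2023.

Géraud Sénizergues. The equivalence and inclusion problems for NTS languages. *Journal of Computer and System Sciences*, 31(3):303–331, 1985.

Hiromi Shirakawa and Takashi Yokomori. Polynomial-time MAT learning of c-deterministic context-free grammars. *Transactions of Information Processing Society of Japan*, 34(3):380–390, 1993.

Ryo Yoshinaka. Identification in the limit of k,l-substitutable context-free languages. In *Grammatical Inference: Algorithms and Applications*, pages 266–279, 2008.

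Ryo Yoshinaka. Towards dual approaches for learning context-free grammars based on syntactic concept lattices. In *Developments in Language Theory*, pages 429–440, 2011.
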